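# Box-Simplex Games Need Ω(1/ε) Rounds of Matrix-Vector Products, Even with Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-sum games and maximum-margin classification can be solved to accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. For box-simplex games, the primal-dual form of $\ell_\infty$ regression, the best algorithms still use $\tilde O(1/\varepsilon)$ products. The known lower bound is $\tilde\Omega(\varepsilon^{-2/3})$, stated for deterministic algorithms. We close this gap. Every randomized algorithm needs $\Omega(1/\varepsilon)$ products on matrices of size $\mathrm{poly}(1/\varepsilon)$, even to estimate the value of the game. The same number of *rounds* is needed when each round contains $n^{c}$ products, where $n$ is the size of the matrix and $c>0$ is a constant. Up to the square root of a logarithm, the bound also holds for nonnegative $\ell_\infty$ regression and for packing and covering linear programs. Hence neither randomization nor this much parallelism improves the exponent of existing solvers for these problems.

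## 1 Introduction

A box-simplex game is the problem

$$\mathrm{val}(A,b)=\min_{x\in[-1,1]^d}\ \max_{y\in\Delta_n}\ y^\top(Ax-b),$$

where each row of $A\in\mathbb R^{n\times d}$ has $\ell_1$ norm at most $1$. It contains $\ell_\infty$ regression and underlies fast algorithms for maximum flow and optimal transport (Sherman, 2017; Jambulapati et al., 2019). Scalable solvers access the data through matrix-vector products. The best one uses $O(\log(n)/\varepsilon)$ products with $A$, its entrywise absolute value, and their transposes (Jambulapati and Tian, 2023).

Recent work gives a reason to doubt that $1/\varepsilon$ is optimal. When the box is replaced by a simplex or a Euclidean ball, the same rate stood for two decades (Nemirovski, 2004) before Karmarkar et al. (2026) lowered it to $\tilde O(\varepsilon^{-2/3})$. Kornowski and Shamir (2026) prove a deterministic $\tilde\Omega(\varepsilon^{-2/3})$ lower bound for every $\ell_p$ ball, including the box, and ask about randomized algorithms. Wu and Fang (2026) answer that question for the simplex and the Euclidean ball. For the box, the following question remains.

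> *Can a randomized algorithm solve box-simplex games with polynomially fewer than $1/\varepsilon$ matrix-vector products?*

Randomized lower bounds in this model usually hide a hard instance behind a random rotation. The box is not preserved by rotations. A random $k\times k$ rotation has rows of $\ell_1$ norm about $\sqrt k$, so normalizing it turns an error of $1/k$ into $k^{-3/2}$ and gives back the exponent $2/3$.

We work instead with the symmetries that the box does have, the signed permutations. Our matrix encodes a chain of pointers. A pointer is a pair of rows that contain the same Gaussian key, written in two different coordinate systems. Each pointer has its own pair of coordinate systems, and there are far more pointers than columns. A query can therefore compare keys for only a small fraction of the pointers, and it cannot be aimed at the right one until the preceding pointer is known.

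Our contributions are as follows.

1. Randomized algorithms need $\Omega(1/\varepsilon)$ products for box-simplex games of polynomial size. They need that many rounds even with polynomially many products per round (Theorem 3.2).
2. Up to the square root of a logarithm, the same holds for $\ell_\infty$ regression with a nonnegative matrix. Products with the absolute value of the matrix therefore do not help, and the solvers above are optimal up to logarithmic factors (Theorem 3.4).
3. This bound also holds for multiplicative approximation of packing and covering programs (Theorem 3.4). It matches the algorithm of Diakonikolas and Kornowski (2026) up to logarithmic factors. Their lower bound covers deterministic algorithms.

## 2 Preliminaries

**Notations.** We write $\|A\|_{\infty\to\infty}$ for the largest $\ell_1$ norm of a row, $|A|$ for the entrywise absolute value, and $\Pi_U$ for the orthogonal projection onto a subspace $U$. The *overlap* of two subspaces is

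$$\mathrm{ov}(U,V)=\mathrm{Tr}(\Pi_U\Pi_V).$$

It is nondecreasing in both subspaces, and $\|\Pi_Vw\|_2^2\le \mathrm{ov}(U,V)$ for every unit vector $w\in U$. We use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For a random index $J\in[D]$ and a random variable $\tau$, let

$$\mathrm{bias}(J\mid\tau)=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(J\mid\tau),\mathrm{Unif}[D]\big).$$

Adding information to $\tau$ cannot decrease the bias. The letters $c,C$ denote positive universal constants.

**Queries.** A *right query* returns $Ax$ and a *left query* returns $A^\top y$. Query vectors are arbitrary real vectors, and answers are exact.

**Definition 2.1.** An *$(R,Q)$-algorithm* knows all problem data except $A$. It draws a random seed and runs for $R$ rounds. In each round it submits at most $Q$ queries, chosen as a measurable function of the seed and the answers from earlier rounds. Its *view* consists of the seed and all answers, and its computation is unrestricted. It *solves* a task if it succeeds with probability at least $2/3$ on every admissible matrix.

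On inadmissible matrices we let the algorithm behave arbitrarily within its budget. An algorithm that makes $R$ sequential queries is an $(R,1)$-algorithm. We prove lower bounds for estimating the optimal value. These also apply to finding a near-optimal solution, since one more product evaluates the objective.

Exact answers can carry unboundedly many bits. A small Gaussian perturbation of the matrix removes this difficulty. The *noisy oracle* for a matrix $B$ accepts vectors of Euclidean norm at most $1$ and returns $Bx+\sigma\zeta$ or $B^\top y+\sigma\zeta$, with a fresh standard Gaussian vector $\zeta$ each time. The following form of a standard conditioning argument (see Simchowitz et al., 2018) is proved in Appendix A.

**Lemma 2.2.** Let $G$ have i.i.d. $N(0,1)$ entries. Exact queries to $B+\sigma G$ can be simulated with the noisy oracle for $B$, using no additional queries or rounds. For every fixed $B$, the simulated view has the same law as the real one.

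## 3 Main Results: Lower Bounds for Randomized Algorithms

We first explain how one pointer is hidden. We then state the main theorem and its extension to nonnegative matrices, and finally describe the hard instance.

### 3.1 Warmup: comparing two keys

Suppose a pointer is stored as two equal rows among many unrelated ones. This hides nothing from a randomized algorithm. One product with a Gaussian vector gives equal answers exactly on equal rows, so it finds every pointer at once.

That test works because both rows are measured along the same direction. It fails when the two sets of directions are nearly orthogonal, even if they are chosen adaptively. The proof is in Appendix B.

**Lemma 3.1.** Let $\theta\le1/2$. An algorithm adaptively makes at most $T$ linear measurements of a vector $h$ and at most $T$ of a vector $g$. Suppose that, whatever the answers, the spans $U,V$ of the two sets of measurement vectors satisfy $\mathrm{ov}(U,V)\le\theta^2$. Then its views in the following two cases are within total variation distance $2\theta T$:

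- $h=g\sim N(0,I)$;
- $h,g\sim N(0,I)$ independently.

### 3.2 Main result: box-simplex games

**Theorem 3.2 (Main).** For all integers $R,Q\ge1$ there are $n,d\le(2RQ)^C$ and $b\in[-1,1]^n$ such that no $(R,Q)$-algorithm estimates $\mathrm{val}(A,b)$ to within $1/(120R)$ for all $A\in\mathbb R^{n\times d}$ with $\|A\|_{\infty\to\infty}\le1$. One may take $b=0$.

Set $R=\lfloor1/(120\varepsilon)\rfloor$. The choices $Q=1$ and $Q\ge 2R$ give the two statements below.

**Corollary 3.3.** Solving box-simplex games to accuracy $\varepsilon$ takes $\Omega(1/\varepsilon)$ randomized queries, on matrices of size $\mathrm{poly}(1/\varepsilon)$. It takes $\Omega(1/\varepsilon)$ rounds even when $(n+d)^c$ queries are allowed per round.

Because the dimensions are polynomial, no algorithm has complexity $\varepsilon^{-\alpha}\,\mathrm{polylog}(nd/\varepsilon)$ with $\alpha<1$.

### 3.3 Nonnegative matrices: regression, packing and covering

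The solvers of Sherman (2017) and Jambulapati and Tian (2023) also multiply by $|A|$. To cover them we need hard instances whose signs are known. Such instances also give lower bounds for the packing program

$$\mathrm{pack}(A)=\max\{\mathbf 1^\top x:\ Ax\le\mathbf 1,\ x\ge0\},\qquad A\ge0.$$

By duality, this is also the value of the covering program $\min\{\mathbf 1^\top y: A^\top y\ge\mathbf 1,\ y\ge0\}$.

**Theorem 3.4 (Main, nonnegative matrices).** Let $R,Q\ge1$ and $\varepsilon\le c/\big(R\sqrt{\ln(2RQ)}\big)$. For each task below there are dimensions $n,d\le(2RQ)^C$ in which no $(R,Q)$-algorithm solves it.

1. For a suitable fixed $b\in[-2,2]^n$, estimate $\min_{\|x\|_\infty\le1}\|Ax-b\|_\infty$ to within $\varepsilon$, for all $A\ge0$ with $\|A\|_{\infty\to\infty}\le1$.
2. Estimate $\mathrm{pack}(A)$ to within a factor $1\pm\varepsilon$, for all $A\ge0$ with no zero column.

Both tasks therefore need $\Omega\big(1/(\varepsilon\sqrt{\log(1/\varepsilon)})\big)$ randomized queries in dimension $\mathrm{poly}(1/\varepsilon)$.

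The first task is a box-simplex game whose matrix stacks $A$ and $-A$. Products with the absolute value of that matrix are products with $A$, so $O(\log(n)/\varepsilon)$ queries suffice (Jambulapati and Tian, 2023, Theorem 1). For the second task, $\mathrm{polylog}(n,d,1/\varepsilon)/\varepsilon$ queries suffice (Diakonikolas and Kornowski, 2026).

**Corollary 3.5.** The randomized query complexity is $\tilde\Theta(1/\varepsilon)$ for box-simplex games with access to $A$ and $|A|$, for nonnegative $\ell_\infty$ regression, and for packing and covering programs. So is the number of rounds when $(n+d)^c$ queries are allowed per round.

### 3.4 Proof sketch of Theorem 3.2

We give the construction and four lemmas here. Their proofs are in Appendix C. Fix

$$T=RQ,\qquad \beta=\frac1{120R},\qquad\theta=\frac{\beta}{2T}.$$

Let $M$ be the smallest even integer that is at least $\max\{M_0,\,4T^4/\beta^3\}$, where $M_0$ is a large universal constant. In particular, $T/\beta\le M^{1/3}$. Set

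$$D=M^8,\qquad \sigma=M^{-3},\qquad\Lambda=7\sqrt{\ln M}.$$

**Frames.** Split a vector $v\in\mathbb R^{M^2}$ into blocks $v^{(1)},\dots,v^{(M)}\in\mathbb R^M$. A permutation $\rho$ of $[M]$ and sign vectors $f_1,\dots,f_M\in\{\pm1\}^M$ define a *frame* $F\in\mathbb R^{M\times M^2}$ by

$$(Fv)_a=\langle f_a,v^{(\rho(a))}\rangle/M.$$

The rows of $F$ have disjoint supports and unit $\ell_1$ norm. The vector $v=MF^\top w$ stores $w$ in this frame: it satisfies $Fv=w$ and $\|v\|_\infty=\|w\|_\infty$.

**Lemma 3.6.** There are vectors $s_i\in\{\pm1\}^M$ and frames $F_i,F_i'$, for $i\in[D]$, with the following properties.

(a) For $i\ne j$, each of $|\langle s_i,s_j\rangle|/M$, $\|MF_jF_i^\top\|_{\infty\to\infty}$ and $\|MF_j'F_i'^\top\|_{\infty\to\infty}$ is at most $\beta$.

(b) For all subspaces $X,X'\subseteq\mathbb R^{M^2}$ of dimension at most $T$, at most $2\beta D$ indices $i$ have $\mathrm{ov}(F_iX,F_i'X')>\theta^2$.

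By (a), a vector stored in one frame looks almost like zero in all the others, so all $D$ frames can share the same columns. By (b), any $T$ right queries satisfy the hypothesis of Lemma 3.1 for most indices. We fix such a family, make it public, and write $z_j(u)=\langle s_j,u\rangle/M$.

**Hidden data.** Draw the following independently:

- a uniform index $i_1\in[D]$;
- for each stage $k\in[R]$, a uniform function $\pi_k:[D]\to[D]$;
- for each $k\in[R]$ and $i,j\in[D]$, a key $g^k_{ij}\sim N(0,I_M)$.

These define a path through $i_{k+1}=\pi_k(i_k)$.

**The game.** The variable $x$ consists of $3R+1$ *registers*: $u_1,\dots,u_{R+1}\in\mathbb R^M$, and $v_k,v_k'\in\mathbb R^{M^2}$ for $k\in[R]$. The coordinates of $A_0x-b$ are the following affine functions, with $k\in[R]$, $i,j\in[D]$ and $a\in[M]$.

| Row | Affine function |
|---|---|
| start | $\frac12-z_{i_1}(u_1)$ |
| write$(k,i)$ | $z_i(u_k)-\langle g^k_{i,\pi_k(i)},F_iv_k\rangle/M$ |
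| copy$(k,i,a,\pm)$ | $\pm(F_iv_k-F_i'v_k')_a$ |
| read$(k,i,j)$ | $\langle g^k_{ij},F_i'v_k'\rangle/M-z_j(u_{k+1})$ |
| end$(j)$, for $j>D/2$ | $z_j(u_{R+1})$ |

The vector $b$ is known: it equals $-1/2$ on the start row and $0$ elsewhere. Keeping all rows small forces a signal to pass from $u_k$ to $v_k$, then to $v'_k$, and then to $u_{k+1}$ along the path.

Let $B_k$ be the submatrix of $A_0$ on the write and read rows of stage $k$ and the columns $(v_k,v_k')$. Everything outside these blocks and the start row is public. The final matrix $A$ replaces each $B_k$ by $B_k+\sigma G_k$, for independent standard Gaussian matrices $G_k$.

The value of the game reveals which half of $[D]$ contains the end of the path.

**Lemma 3.7.** With probability at least $0.99$, we have $\|A\|_{\infty\to\infty}\le3$ and

$$\mathrm{val}(A,b)\le3\beta\ \text{ if } i_{R+1}\le D/2,\qquad \mathrm{val}(A,b)\ge11\beta\ \text{ otherwise}.$$

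The main step is that a typical pointer of a stage stays hidden. Right queries are handled by Lemmas 3.1 and 3.6(b). Left queries put so little weight on the rows of a typical pointer that their contribution is lost in the noise.

**Lemma 3.8.** Let $\tau$ be the view of any algorithm that makes at most $T$ adaptive queries to the noisy oracle for $B_k$. Then

$$\frac1D\sum_{i=1}^D\mathrm{bias}(\pi_k(i)\mid\tau)\le12\beta.$$

Before round $k$, the index $i_k$ is nearly uniform given the view. The pointer $\pi_k(i_k)$ is therefore a typical one, and it survives that round.

**Lemma 3.9.** An $(R,Q)$-algorithm querying $A$ guesses whether $i_{R+1}\le D/2$ with probability at most $0.6$.

A solver for the game would guess correctly with probability at least $0.99\cdot\frac23=0.66$, which gives the theorem.

## 4 Related Works

**Matrix-vector complexity of games.** The closest lower bound is Corollary 6.4 of Kornowski and Shamir (2026), which gives $\tilde\Omega(\varepsilon^{-2/3})$ for deterministic algorithms on box-simplex games. Wu and Fang (2026) obtain that exponent for randomized algorithms on ball-simplex and simplex-simplex games, where it is tight by Karmarkar et al. (2026). Theorem 3.2 shows that the box is polynomially harder than both geometries.

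**Comparison with Diakonikolas and Kornowski (2026).** They prove that deterministic algorithms need $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ two-sided products for packing and covering. Our bound is smaller by a factor $\log^{3/2}(1/\varepsilon)$. It applies to all randomized algorithms, and it bounds the number of rounds in the presence of many parallel queries.

**Lower bound techniques.** Randomized matrix-vector lower bounds in Euclidean geometry are known for eigenvectors and linear systems (Simchowitz et al., 2018; Braverman et al., 2020; Dereziński et al., 2026). Lower bounds for parallel convex optimization (Nemirovski, 1994; Diakonikolas and Guzmán, 2019) use local oracles, which conceal the inactive pieces of a maximum. They do not apply here, since a product reports on every row.

Our induction over rounds follows the pointer-chasing arguments of Nisan and Wigderson (1993) and Guruswami and Onak (2016). Our treatment of left queries is a Gaussian analogue of the hybrid argument of Bennett et al. (1997).

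## 5 Conclusion

The $1/\varepsilon$ rate for box-simplex games, $\ell_\infty$ regression, and packing and covering programs cannot be improved polynomially by randomization, even with $(n+d)^c$ products per round. A gap of logarithmic factors remains. Our argument does not determine the randomized complexity over $\ell_p$ balls with $2<p<\infty$.

## Appendix A. From Exact Products to Noisy Products

*Proof of Lemma 2.2.* Put $\hat B=B+\sigma G$ and list the queries in order, round by round. Replace each query by its normalized component orthogonal to the earlier queries on the same side, and discard it if that component is zero. This step uses only the query vectors, so it costs no extra round. The original answers are known linear combinations of the new ones.

Let $X$ and $Y$ be the spans of the right and left queries processed so far. We claim that, given the seed and their answers, $\Pi_{Y^\perp}G\,\Pi_{X^\perp}$ is a standard Gaussian element of $Y^\perp\otimes X^\perp$ and the remaining part of $G$ is determined.

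The claim holds initially. A new right query $x\in X^\perp$ is determined by the past. Its answer reveals exactly the component in $Y^\perp\otimes\mathrm{span}(x)$, and the orthogonal component remains standard Gaussian. Left queries are symmetric, so the claim follows by induction.

Now write

$$\hat Bx=\Pi_Y\hat Bx+\Pi_{Y^\perp}(Bx+\sigma Gx).$$

The first term can be computed from earlier left answers. By the claim, the second has the conditional law of $\Pi_{Y^\perp}(Bx+\sigma\zeta)$, which is obtained by projecting one noisy answer. Left queries are simulated in the same way. ∎

## Appendix B. Comparing Two Keys

*Proof of Lemma 3.1.* Fix the seed. We may assume that each measurement vector is a unit vector orthogonal to the earlier ones on its side.

Consider a measurement $w$ of $h$; measurements of $g$ are symmetric. Let $U,V$ be the spans before it, and put $W=U+V$. Then $w\perp U$ and $\|\Pi_Vw\|_2\le\theta$. For $p\in U$ and $q\in V$,

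$$|\langle w,p+q\rangle|\le\theta\|q\|_2,\qquad \|p+q\|_2^2\ge\|\Pi_{U^\perp}q\|_2^2\ge(1-\theta^2)\|q\|_2^2.$$

Hence $\alpha:=\|\Pi_Ww\|_2^2\le\theta^2/(1-\theta^2)\le2\theta^2\le1/2$.

If $h$ and $g$ are independent, the answer is conditionally $N(0,1)$. If $h=g$, the past determines $\Pi_Wg$ and leaves the orthogonal component standard Gaussian. The answer is then $N(m,1-\alpha)$, where $m=\langle w,\Pi_Wg\rangle$ and $m^2\le\alpha\|\Pi_Wg\|_2^2$. Since $-\ln(1-\alpha)\le\alpha+\alpha^2$,

$$\mathrm{KL}\big(N(m,1-\alpha)\,\|\,N(0,1)\big)=\frac{m^2-\alpha-\ln(1-\alpha)}2\le\theta^2\big(\|\Pi_Wg\|_2^2+1\big).$$

When $h=g$, each measurement adds one direction to $W$, and the coordinate of $g$ in that direction is conditionally standard normal. At most $2T-1$ measurements precede the current one, so $\mathbb E\|\Pi_Wg\|_2^2\le2T-1$.

By the chain rule, the divergence between the two views is at most $2T\cdot2T\theta^2$. Pinsker's inequality gives the result. ∎

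## Appendix C. Proof of the Lower Bound for Box-Simplex Games

### C.1 Existence of the frames

We use two published facts.

- Suppose a class of sets is indexed by $p$ real parameters, and membership can be decided from the parameters and the point with $t$ arithmetic operations and comparisons. Then its VC dimension is $O(pt)$ (Goldberg and Jerrum, 1995; Anthony and Bartlett, 1999, Theorem 8.4).
- For a class of VC dimension $\nu\ge1$ and $D$ i.i.d. samples, the expected largest difference between the empirical frequency of a set and its probability is $O(\sqrt{\nu/D})$ (Vershynin, 2018, Theorem 8.3.23).

*Proof of Lemma 3.6.* Choose all sign vectors and permutations independently and uniformly.

(a) By Hoeffding's inequality, two of the sign vectors have inner product exceeding $\beta M$ in absolute value with probability at most $2e^{-\beta^2M/2}\le2e^{-M^{1/3}/2}$. There are $D(2M+1)$ sign vectors, so with probability at least $0.9$ no pair does. Each row of $MF_jF_i^\top$ has at most one nonzero entry, which is such an inner product divided by $M$. The same holds for the primed frames.

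(b) Fix $X$ and $X'$, and let $F,F'$ be independent random frames. The law of $F$ is invariant under left multiplication by signed permutation matrices. Thus $\mathbb E\,\Pi_{FX}$ commutes with all of them and is a multiple of the identity. Its trace is at most $T$, so

$$\mathbb E\,\mathrm{ov}(FX,F'X')\le\frac{T^2}{M},\qquad \Pr\big[\mathrm{ov}(FX,F'X')>\theta^2\big]\le\frac{T^2}{M\theta^2}=\frac{4T^4}{M\beta^2}\le\beta.$$

It remains to make this uniform over $X$ and $X'$. Describe each by $T$ spanning vectors, for $2M^2T$ parameters in total. Gram–Schmidt without normalization, discarding zero vectors, yields orthogonal bases $(p_a)$ of $FX$ and $(q_l)$ of $F'X'$. The overlap equals

$$\sum_{a,l}\frac{\langle p_a,q_l\rangle^2}{\|p_a\|_2^2\,\|q_l\|_2^2}.$$

Comparing it with $\theta^2$ takes $O(M^3T)$ operations in all. The sets $\{(F,F'):\mathrm{ov}(FX,F'X')>\theta^2\}$ therefore form a class of VC dimension $O(M^5T^2)$.

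With $D=M^8$ samples, the expected uniform deviation is $O(TM^{-3/2})\le\beta/10$. By Markov's inequality, (b) holds with probability at least $0.9$. Some family therefore satisfies both (a) and (b). ∎

### C.2 The value of the game

*Proof of Lemma 3.7.* Let $\mathcal G$ be the event that the following hold.

1. Every entry of every key and of every $G_k$ has absolute value at most $\Lambda$.
2. Every key $g$ satisfies $1/2\le\|g\|_1/M\le1$.
3. For all $k,i$ and $j\ne j'$, we have $|\langle g^k_{ij},\mathrm{sign}(g^k_{ij'})\rangle|\le\beta M$.

Each item consists of at most $M^{20}$ conditions. A condition in item 1 fails with probability at most $2M^{-24}$. One in item 2 fails with probability $e^{-\Omega(M)}$, by Gaussian concentration around the mean $\sqrt{2/\pi}$. One in item 3 fails with probability at most $2e^{-\beta^2M/2}$. Hence $\Pr[\mathcal G]\ge0.99$.

Assume $\mathcal G$. Each row of $A-A_0$ has $\ell_1$ norm at most $2M^2\sigma\Lambda\le\beta$, and each row of $A_0$ has $\ell_1$ norm at most $2$. So $\|A\|_{\infty\to\infty}\le3$. Write $g_k=g^k_{i_k,i_{k+1}}$ for the keys on the path.

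*Case $i_{R+1}\le D/2$.* Let $w_k=\frac{M}{2\|g_k\|_1}\mathrm{sign}(g_k)$. Then $\|w_k\|_\infty\le1$ and $\langle g_k,w_k\rangle/M=1/2$. Define a point of the box by

$$u_k=s_{i_k}/2,\qquad v_k=MF_{i_k}^\top w_k,\qquad v_k'=MF_{i_k}'^\top w_k.$$

The start row, write$(k,i_k)$, all rows copy$(k,i_k,\cdot,\cdot)$, and read$(k,i_k,i_{k+1})$ vanish in $A_0x-b$.

For $i\ne i_k$, Lemma 3.6(a) gives

$$|z_i(u_k)|\le\beta/2,\qquad \|F_iv_k\|_\infty\le\beta,\qquad\|F_i'v_k'\|_\infty\le\beta.$$

Thus the other write and copy rows, and all end rows, are at most $2\beta$. In each remaining read row the first term is at most $\beta$. This follows from item 3 when $i=i_k$, and from item 2 and the bounds above when $i\ne i_k$. The second term is at most $\beta/2$. Adding the perturbation gives $\mathrm{val}(A,b)\le3\beta$.

*Case $i_{R+1}>D/2$.* Define weights $y^\star\ge0$ as follows. Put weight $1$ on the start row, on end$(i_{R+1})$, and on write$(k,i_k)$ and read$(k,i_k,i_{k+1})$ for each $k$. Put weight $|g_{k,a}|/M$ on copy$(k,i_k,a,\mathrm{sign}\,g_{k,a})$. Then $\|y^\star\|_1\le3R+2\le5R$.

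The weighted rows of stage $k$ sum to $z_{i_k}(u_k)-z_{i_{k+1}}(u_{k+1})$, so the total telescopes:

$$A_0^\top y^\star=0,\qquad -b^\top y^\star=\tfrac12.\tag{1}$$

The perturbed rows carry total weight $2R$. Hence, for every $x$ in the box,

$$y^{\star\top}(Ax-b)\ge\tfrac12-2R\beta=\tfrac{29}{60}.\tag{2}$$

Dividing by $\|y^\star\|_1$ gives $\mathrm{val}(A,b)\ge 29/(300R)\ge11\beta$. ∎

### C.3 One stage

*Proof of Lemma 3.8.* We drop the stage index. The *rows of $i$* are write$(i)$ and the $D$ rows read$(i,\cdot)$. Given a list of queries, let $X$ and $X'$ be the spans of the $v$-parts and the $v'$-parts of its right queries. The list *exposes* $i$ if either

- $\mathrm{ov}(F_iX,F_i'X')>\theta^2$, or
- the squared entries of its left queries on the rows of $i$ sum to more than $T/(\beta D)$.

An exposed index stays exposed when queries are added. At most $2\beta D$ indices meet the first condition, by Lemma 3.6(b). At most $\beta D$ meet the second, because the left queries have total squared norm at most $T$. If $p_i$ is the probability that the algorithm exposes $i$, then

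$$\frac1D\sum_ip_i\le3\beta.\tag{3}$$

*Step 1: a comparison experiment.* Fix $i$ and put $g=g_{i,\pi(i)}$. Let $h$ be the key used in write$(i)$. In the real experiment $h=g$. In the comparison experiment, $h$ is a fresh standard Gaussian vector. Let $\mu$ and $\mu'$ be the two laws of $(\pi(i),\tau)$.

In the comparison experiment the matrix does not depend on $\pi(i)$, so $\mu'=\mathrm{Unif}[D]\otimes\mu'_\tau$. By the triangle inequality,

$$\mathrm{bias}(\pi(i)\mid\tau)=\mathrm{TV}\big(\mu,\mathrm{Unif}[D]\otimes\mu_\tau\big)\le2\,\mathrm{TV}(\mu,\mu').\tag{4}$$

*Step 2: stopping before exposure.* Modify the algorithm so that it halts instead of submitting a query that would expose $i$. Let $\bar\mu,\bar\mu'$ be the resulting laws, and couple them optimally. If the stopped runs agree and did not halt early, the full runs agree as well. Therefore

$$\mathrm{TV}(\mu,\mu')\le p_i+\mathrm{TV}(\bar\mu,\bar\mu').\tag{5}$$

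To bound the last term, condition on the seed, on $\pi$, and on all keys other than $g$ and $h$. These have the same law in both experiments and are independent of $(g,h)$.

The matrix is now $B^\circ+K$, where $B^\circ$ is fixed and $K$ has two nonzero rows:

$$(-F_i^\top h/M,\ 0)\qquad\text{and}\qquad(0,\ F_i'^\top g/M).$$

Both are rows of $i$. In either experiment, $\mathbb E\|K\|_F^2=2/M^2\le2$.

*Step 3: left queries.* In each experiment, change the oracle so that it answers left queries using $B^\circ$ in place of $B^\circ+K$. Given $(g,h)$, a left query $y$ contributes $\|K^\top y\|_2^2/(2\sigma^2)$ to the divergence between the original and changed views. Right queries contribute nothing.

The stopped algorithm never exposes $i$. By the chain rule and Cauchy–Schwarz, the total divergence is at most

$$\frac{T}{\beta D}\cdot\frac{\mathbb E\|K\|_F^2}{2\sigma^2}\le\frac{T}{\beta M^2}\le\beta^2.$$

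The change thus moves each of the two views by at most $\beta$ in total variation.

*Step 4: right queries.* After the change, the view depends on $(h,g)$ only through the measurements $\langle h,F_iv\rangle$ and $\langle g,F_i'v'\rangle$, where $(v,v')$ ranges over the right queries. Their spans have overlap at most $\theta^2$, by the stopping rule. By Lemma 3.1, the two changed views are within distance $2\theta T=\beta$.

Steps 3 and 4 give $\mathrm{TV}(\bar\mu,\bar\mu')\le3\beta$. By (4) and (5), the bias of $\pi(i)$ is at most $2p_i+6\beta$. Averaging over $i$ and using (3) completes the proof. ∎

### C.4 Chaining the stages

*Proof of Lemma 3.9.* We give the algorithm more information. It receives the product with each block $B_k+\sigma G_k$ separately, and it is told $i_k$ at the end of round $k$. This suffices to compute its original answers, since the only other unknown part of $A$ is the start row.

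By Lemma 2.2, applied to each block, we may instead give it independent noisy oracles for $B_1,\dots,B_R$. Each oracle receives at most $T$ queries.

Let $\tau_k$ be the view after round $k$, including $i_1,\dots,i_k$, and let $\tau_0$ be the seed. Put $\xi_0=i_1$, and let $\xi_k$ consist of $\pi_k$ and the keys of stage $k$.

Given the earlier view, each noisy answer has a likelihood that involves only one $\xi_l$. The same is true of each revealed index, because $i_1=\xi_0$ and $i_k=\pi_{k-1}(i_{k-1})$ with $i_{k-1}$ already in the view. The likelihood of the whole view therefore factorizes. In particular, $\xi_0,\dots,\xi_R$ are conditionally independent given any $\tau_k$.

Let $e_k=\mathrm{bias}(i_k\mid\tau_{k-1})$, so that $e_1=0$. Fix $k\in[R]$. Let $Z$ denote the answers of the oracle for $B_k$ in round $k$, and define

$$\delta(i)=\mathrm{TV}\big(\mathrm{Law}(\pi_k(i)\mid\tau_{k-1},Z),\mathrm{Unif}[D]\big)\in[0,1].$$

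By the factorization, the rest of $\tau_k$ does not change the conditional law of $\xi_k$. Hence $e_{k+1}=\mathbb E\,\delta(i_k)$.

Given $\tau_{k-1}$, the index $i_k$ is a function of $\xi_{k-1}$, while $Z$ is a function of $\xi_k$ and fresh noise. They are conditionally independent. Replacing the conditional law of $i_k$ by the uniform law therefore gives

$$e_{k+1}\le e_k+\frac1D\sum_i\mathbb E\,\delta(i).$$

An algorithm with access only to the noisy oracle for $B_k$ can generate $(\tau_{k-1},Z)$. It samples all the other $\xi_l$ itself, and these determine $i_1,\dots,i_{k-1}$. Lemma 3.8 thus bounds the last average by $12\beta$.

Summing over $k$ gives $e_{R+1}\le12\beta R=0.1$. Any guess of whether $i_{R+1}\le D/2$ is correct with probability at most $1/2+e_{R+1}\le0.6$. ∎

### C.5 Proof of Theorem 3.2

The dimensions of $A$ are at most $M^{18}\le(2RQ)^C$. On $\mathcal G$, the game $(A/3,b/3)$ is admissible. Its value is at most $\beta$ if $i_{R+1}\le D/2$, and at least $11\beta/3$ otherwise. An estimate within $\beta=1/(120R)$ distinguishes these cases. A solver would therefore guess correctly with probability at least $0.99\cdot\frac23>0.6$, contradicting Lemma 3.9.

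To obtain $b=0$, add a variable $t\in[-1,1]$. Use the rows of $Ax-t(b+12\beta\mathbf 1)$ together with one more row, $-t$. On $\mathcal G$, all rows have $\ell_1$ norm at most $3$.

If $i_{R+1}\le D/2$, taking $t=1$ shows that the value is at most $-9\beta$. Otherwise the value is at least $-\beta$. For $t\le0$ this follows from the extra row. For $t>0$, equation (1) shows that the $y^\star$-weighted average of the other rows is at least

$$t\Big(\frac1{10R}-12\beta\Big)-\beta=-\beta.$$

The gap is again $8\beta$, and the same argument applies. ∎

## Appendix D. Proof for Nonnegative Matrices

*Proof of Theorem 3.4.* Let $(A,b)$ be the instance of Section 3.4. Define a public matrix $E\ge0$ that equals $2\Lambda/M^2$ on every entry of the blocks $B_k$ and equals $|A|$ elsewhere. It is public because the absolute value of the start row does not depend on $i_1$. Its row sums lie in $[1,5\Lambda]$.

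On $\mathcal G$, each entry of a perturbed block is at most $\Lambda/M^2+\sigma\Lambda$ in absolute value. Hence $E\pm A\ge0$.

We construct two instances from $E+A$ and $E-A$. In each, a product with the new matrix costs one product with $A$. By Lemma 3.9, it suffices to show that on $\mathcal G$ their values determine whether $i_{R+1}\le D/2$.

**Regression.** For $p,q\in[-1,1]^d$, put $x=(p-q)/2$ and $e=(p+q)/2$. Let $\Phi(p,q)$ be the largest coordinate of the two vectors

$$\tfrac12(E+A)p+\tfrac12(E-A)q-b=Ax+Ee-b\qquad\text{and}\qquad-5\Lambda e.$$

If $i_{R+1}\le D/2$, taking $p$ optimal for $(A,b)$ and $q=-p$ gives $\min\Phi\le3\beta$.

Otherwise, fix $p,q$ and let $t=\max\{\Phi(p,q),0\}$. Then $e\ge-\frac{t}{5\Lambda}\mathbf 1$, so $Ee\ge-t\mathbf 1$ and $Ax-b\le2t\mathbf 1$. Lemma 3.7 gives $t\ge5.5\beta$, and hence $\min\Phi\ge5.5\beta$.

Divide all these affine functions by $10\Lambda$. Each resulting function $\varphi$ has coefficient vector of $\ell_1$ norm at most $1/2$, and $|\varphi|\le1$ on the box. Thus

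$$1+\frac{\Phi}{10\Lambda}=\max_\varphi|\varphi+1|.$$

Negating the second family inside the absolute value makes all coefficients nonnegative. The right side is therefore an admissible regression objective, with a known target vector whose entries lie in $[-2,2]$. Its optimal values in the two cases differ by at least $\beta/(4\Lambda)$. Accuracy $\beta/(10\Lambda)=1/(1200R\Lambda)$ distinguishes them.

**Packing.** For each column $l$, let $\omega_l$ be the reciprocal of the size of its register, so that $\mathbf 1^\top\omega=3R+1$. Consider the program

$$\max_{p,q\ge0}\ \omega^\top(p+q)\quad\text{subject to}\quad p+q\le\mathbf 1,\qquad (E+A)p+(E-A)q\le E\mathbf 1+b+3\beta\mathbf 1.$$

Its objective coefficients and right-hand sides are positive and public. A public scaling of rows and columns puts it in the form $\mathrm{pack}(\cdot)$, with no zero column.

If $i_{R+1}\le D/2$, take $x$ optimal for $(A,b)$. Then $p=(\mathbf 1+x)/2$ and $q=(\mathbf 1-x)/2$ are feasible, so the value is $3R+1$.

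Otherwise, let $y^\star$ be the weights from Appendix C.2. A column of a register $u_k$ appears in two rows of weight $1$, so its entry in $E^\top y^\star$ is $2/M$. A column of $v_k$ or $v_k'$ receives $4\Lambda/M^2$ from the write and read rows, and at most $\Lambda/M^2$ from the copy rows. Hence

$$E^\top y^\star\le5\Lambda\omega.$$

For a feasible pair $(p,q)$, put $x=p-q$ and $e=\mathbf 1-p-q\ge0$. Then $x$ lies in the box and $Ax-b\le Ee+3\beta\mathbf 1$. Multiplying by $y^\star$ and using (2),

$$\frac{29}{60}\le5\Lambda\,\omega^\top e+15R\beta=5\Lambda\,\omega^\top e+\frac18.$$

So $\omega^\top e\ge1/(15\Lambda)$, and the value is at most $(3R+1)\big(1-\frac1{60R\Lambda}\big)$. Relative accuracy $1/(150R\Lambda)$ distinguishes the two cases.

Since $\Lambda=O\big(\sqrt{\ln(2RQ)}\big)$, both statements follow. ∎
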